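# Over-parameterized distance equations: equilateral sets and ultrametrics in arbitrary normed spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Prescribing the distances among $k$ points of a $d$-dimensional normed space gives $\binom k2$ non-linear equations in $kd$ unknowns. We treat these equations as an over-parameterized system, as Liu, Zhu and Belkin do for wide neural networks. An arbitrary norm offers no control of the tangent kernel, and we work instead with a ratio of volumes, the *volume gap*. We prove that this gap is large for every norm, and that a large gap forces an exact solution. It follows that every $d$-dimensional normed space contains $c\,d^{1/3}/\log d$ equidistant points. The best published bound was $\exp(c\sqrt{\log d})$. Every sufficiently nearly equilateral $k$-point metric also embeds isometrically once $d\ge Ck^4\log^3k$. Finally, a separate argument shows that every $k$-point ultrametric embeds isometrically once $d$ exceeds a bound depending on $k$ alone, which answers a question left open by a theorem of Shkarin.

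## 1 Introduction

A system with many more unknowns than equations is expected to have solutions. One of the oldest problems about finite-dimensional normed spaces tests this expectation. A set is *equilateral* if all distances between its distinct points are equal. Let $e(X)$ be the largest size of such a set in $X$. Petty [1] conjectured that $e(X)\ge \dim X+1$, yet the published bounds for general norms grow more slowly than every power of the dimension. Does a polynomial surplus of unknowns suffice to make $k$ points exactly equidistant?

The goal of this paper is to show that it does. For every real normed space $X$ of dimension $d\ge2$, we prove

$$e(X)\ \ge\ c\,\frac{d^{1/3}}{\log d}. \tag{1}$$

This settles the question of polynomial growth. It does not prove Petty's linear bound.

Let $E$ be the set of pairs in $\{1,\dots,k\}$. Given target distances $y\in\mathbb R^E$, we want to solve

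$$\mathcal F(x)=y,\qquad x=(x_1,\dots,x_k)\in X^k,\qquad \mathcal F_{uv}(x)=\|x_u-x_v\|. \tag{2}$$

Liu, Zhu and Belkin [2] explain the solvability of over-parameterized systems in three steps. The surplus of parameters makes the degenerate part of parameter space small. A random initialization comes with a whole region that avoids this part. Non-degeneracy throughout that region then forces an exact solution. Their notion of non-degeneracy is uniform conditioning of the tangent kernel, which implies the PL$^*$ condition. Our proof has a similar outline, with a different notion.

**A volume gap in place of an eigenvalue.** Uniform conditioning says that no equation is nearly a consequence of the others. The volume gap expresses a similar property without derivatives. Relax the equations to the convex inequalities $\|x_u-x_v\|\le1$, delete a few of them, and measure how much the volume of the feasible set grows. The logarithm of the growth factor is the volume gap (Section 3).

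**Why the gap is large for every norm.** Distances do not change under translation. By the sharp Young inequality, this forces a definite amount of dependence among the points of a random configuration. A small gap would make the points almost independent after conditioning. Comparing these statements shows that, in a suitable domain, deleting $b$ disjoint pairs gains at least $c\,bd/(k\log k)^2$ (Section 4).

**Volume gap $\Rightarrow$ existence of solutions.** We build a random family of configurations with one parameter per equation. If the gap exceeds the number of equations by a logarithmic factor, every member of the family violates some inequality. Brouwer's theorem then gives an exact solution on all but $8(b-1)$ points (Section 5). Taking $b$ proportional to $k$ proves (1).

**Widely separated scales.** Ultrametrics generalize equilateral sets, but their distances may have arbitrarily large ratios. In Section 6 we use symmetry in place of the gap. The resulting dimension bound is not explicit, but it does not depend on these ratios.

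### 1.1 Related work

Petty's conjecture is known in dimensions up to four (see the survey [3]), and Yang [4] recently treated dimension five. For general spaces, Brass [5] and Dekster [6] combined Dvoretzky's theorem with a topological argument, which gives $e(X)\ge c(\log d)^{1/3}$. Swanepoel and Villa [7] obtained $\exp(c\sqrt{\log d})$ by also using subspaces close to $\ell_\infty^n$. To our knowledge this is the best published general bound. Stronger bounds hold for special classes of norms [8, 9]. We share the use of Brouwer's theorem with [5, 7], but our proof of (1) does not compare the norm with a model space.

Volume estimates for distances between random points appear in the work of Arias-de-Reyna, Ball and Villa [10]. Our random family uses the maps from Knothe's proof of the Brunn–Minkowski inequality [11]. The fixed-point step is the variational inequality of Hartman and Stampacchia [12], with a boundary condition of Knaster–Kuratowski–Mazurkiewicz type. Conditioning on some variables to decorrelate the rest is familiar from information-theoretic proofs of de Finetti's theorem.

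Shkarin [13] proved that each finite ultrametric embeds isometrically in all normed spaces of sufficiently large dimension. Nguyen Van Thé [14] records the question of whether this dimension depends only on the number of points. Our answer uses the binary-tree symmetry that Dol'nikov and Karasev [15] applied to the Gromov–Milman conjecture.

## 2 Notation and standard definitions

We identify $X$ with $(\mathbb R^d,\|\cdot\|)$ and write $B$ for its closed unit ball. A convex body is a compact convex set with non-empty interior. We put $[k]=\{1,\dots,k\}$. A *matching* is a set of disjoint pairs. Logarithms are natural unless a base is shown, and $c,C,c_1,C_1$ are positive absolute constants.

For a random vector $Z$ with density $p$, write $h(Z)=h(p)=-\mathbb E\log p(Z)$, and let $I$ denote mutual information. We use the chain rule, the fact that conditioning does not increase entropy, and the bound $h(Z)\le\log\operatorname{vol}A$ when $Z\in A$.

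The random vectors in Section 4 are surjective linear images of a uniform point of a convex body. Their entropies are finite. By Prékopa's theorem, their densities, marginal densities and conditional densities are log-concave. We need two further results.

**Fact 1 (Sharp Young inequality [16, 17]).** For probability densities $p_1,p_2,p_3$ on $\mathbb R^d$,

$$\iint \big(p_1(u)\,p_2(v)\,p_3(u-v)\big)^{2/3}\,du\,dv\le (3/4)^{d/2}.$$

Take the densities of $U$, $V$ and $U-V$, and apply Jensen's inequality to the integrand divided by the joint density of $(U,V)$. This gives the standard entropy form

$$h(U,V)\le \tfrac23\big(h(U)+h(V)+h(U-V)\big)-\tfrac d2\log\tfrac43. \tag{3}$$

**Fact 2 (Variance of information; see [18]).** If $Z$ has a log-concave density $p$ on $\mathbb R^N$, then $\operatorname{Var}(\log p(Z))\le N$.

## 3 From the tangent kernel to the volume gap

The tangent kernel $K=D\mathcal F\,D\mathcal F^T$ of (2) can be singular on an open set, however large $d$ is. Take a polyhedral norm, and suppose that the four vectors from $\{x_1,x_2\}$ to $\{x_3,x_4\}$ point through the interior of one facet of $B$. Then $\mathcal F_{13}+\mathcal F_{24}=\mathcal F_{14}+\mathcal F_{23}$ on a neighborhood. Such a norm also has no Hessian bound. We therefore need another way to measure the independence of the equations.

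For a convex body $D\subset B$ and a set $M$ of pairs in $[j]$, put

$$P_j^M(D)=\{x\in D^j:\ \|x_u-x_v\|\le1\ \text{ for every pair } uv\notin M\}.$$

This is a convex body in $\mathbb R^{dj}$. If $M$ is a matching with $i$ pairs, its volume does not depend on which matching is chosen. Denote the logarithm of this volume by $u_{j,i}(D)$, which is non-decreasing in $i$. Write $P_j=P_j^\varnothing$ and $u_j=u_{j,0}$.

**Definition 1 (Volume gap).** For $2b\le j$, the volume gap is

$$\Gamma_{j,b}(D)=u_{j,b}(D)-u_j(D).$$

We allow $j>k$. The additional points only shape the distribution of the first $k$.

**Remark 1.** The linear case explains the definition. Let $\mathcal F(w)=Aw$ and $K=AA^T$, and suppose that $\lambda=K^{-1}y$ has positive entries. Minimize $|w|^2/2$ subject to $Aw\ge y$. Up to a constant, the dual objective is $-\frac12(\lambda'-\lambda)^TK(\lambda'-\lambda)$. Deleting the constraints in $M$ forces $\lambda'_M=0$, so it lowers the optimum by at least $\frac12\lambda_{\min}(K)|\lambda_M|^2$. This decrease is the exponential rate of the ratio between the Gaussian measures of the two polyhedra as the variance tends to zero. Thus uniform conditioning produces a gap, and the gap still makes sense without derivatives.

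## 4 Over-parameterized distance systems have a large volume gap

In this section we prove a lower bound on the gap that does not depend on the norm. Fix integers $b\ge1$ and $k\ge2b$. Define the best growth rate of the volume between $k$ and $2k$ points by

$$s^*=\sup_{D\subset B}\frac{u_{2k}(D)-u_k(D)}k,$$

where $D$ ranges over convex bodies. The choice $D=B/2$ and the inclusion $P_{2k}(D)\subset P_k(D)\times B^k$ give

$$\log\operatorname{vol}B-d\log2\ \le\ s^*\ \le\ \log\operatorname{vol}B. \tag{4}$$

### 4.1 Techniques for establishing the gap

**Growth of the volume.** If the gap is small, the growth rate cannot fall much as points are added.

**Lemma 1 (Small gap $\Rightarrow$ persistent growth).** Let $J\ge2k$, and suppose that $\Gamma_{j,b}(D)\le L$ for $k\le j\le J$. Then

$$\frac{u_J(D)-u_{J-k}(D)}k\ \ge\ \frac{u_{2k}(D)-u_k(D)}k-\frac{JL}b.$$

*Proof.* Let $0\le i<b$ and $k<j<J$, and fix a matching $M$ with $i$ pairs in $[j-1]$. For $x\in P^M_{j-1}(D)$, let $v(x)$ be the volume of $D\cap\bigcap_a(x_a+B)$. The integrals of $1$, $v$ and $v^2$ over $P^M_{j-1}(D)$ are $e^{u_{j-1,i}}$, $e^{u_{j,i}}$ and $e^{u_{j+1,i+1}}$. In the last case, the two new points form the additional deleted pair. By Cauchy–Schwarz,

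$$u_{j+1,i+1}+u_{j-1,i}\ge2u_{j,i}.$$

Put $\bar u_j=\frac1b\sum_{i=0}^{b-1}u_{j,i}$. Averaging over $i$ and telescoping gives

$$\bar u_{j+1}-2\bar u_j+\bar u_{j-1}\ge-\Gamma_{j+1,b}(D)/b\ge-L/b.$$

Hence

$$\bar u_J-\bar u_{J-k}\ge\bar u_{2k}-\bar u_k-k(J-2k)L/b.$$

Since $u_j\le\bar u_j\le u_j+L$ for $k\le j\le J$, replacing $\bar u$ by $u$ costs at most $2L$. Divide by $k$ and use $2/k\le2k/b$. ∎

**Entropy modulo translation.** Let $(x_1,\dots,x_J)$ be uniform in $P_J(D)$, and put $z_i=x_i-x_1$. For $1\le m<J$, define

$$g_m=h(z_{m+1}\mid z_2,\dots,z_m).$$

The vectors $z_2,\dots,z_J$ are exchangeable, so $g_m$ is non-increasing. It must in fact decrease at a definite rate.

**Lemma 2 (Entropy keeps decreasing).** If $3m<J$, then $g_m-g_{3m}\ge d/(7m)$.

*Proof.* Split the first $3m$ points into three consecutive blocks of size $m$. Let $\sigma_a$ list the differences between the other points of block $a$ and its first point. Put

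$$\sigma=(\sigma_1,\sigma_2,\sigma_3),\qquad U=x_1-x_{2m+1},\qquad V=x_{m+1}-x_{2m+1}.$$

Permuting the blocks shows that $h(U\mid\sigma)=h(V\mid\sigma)=h(U-V\mid\sigma)$. Applying (3) conditionally on $\sigma$ therefore gives

$$I(U;V\mid\sigma)\ge\tfrac d2\log\tfrac43\ge d/7.$$

Let $H_r=h(z_2,\dots,z_r)=g_1+\dots+g_{r-1}$. Exchangeability and linear changes of variables of determinant $\pm1$ show that

$$h(\sigma_3)=H_m,\qquad h(\sigma_1,U,\sigma_3)=h(\sigma_2,V,\sigma_3)=H_{2m},\qquad h(\sigma,U,V)=H_{3m}.$$

By the chain rule,

$$I(U;V\mid\sigma)\le I\big((\sigma_1,U);(\sigma_2,V)\mid\sigma_3\big)=2H_{2m}-H_m-H_{3m}.$$

The right side equals $\sum_{i=m}^{2m-1}g_i-\sum_{i=2m}^{3m-1}g_i$, which is at most $m(g_m-g_{3m})$. ∎

**Comparison with the best domain.** The typical set of a conditional distribution is itself a competitor in the definition of $s^*$. This limits how long $g_m$ can stay above $s^*$.

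**Lemma 3 (Excess entropy halves).** Put $t=\sqrt{8kd}$. If $m+2k<J$, then

$$g_{m+2k}-s^*\le\tfrac12(g_m-s^*)+t.$$

*Proof.* Condition on $z_2,\dots,z_m$. Let $R$ be the conditional density of $Y=(z_{m+1},\dots,z_{m+2k})$, and let $p$ be the common conditional density of its $2k$ entries. Both are log-concave, and $p$ is supported in $B$.

Let $D'$ be the closure of $\{p\ge e^{-h(p)-t}\}$. It is a convex subset of $B$ with volume at most $e^{h(p)+t}$. By Fact 2 and Chebyshev's inequality, each entry of $Y$ lies outside $D'$ with probability at most $d/t^2=1/(8k)$. In particular, $D'$ is a convex body. Similarly, $R(Y)>e^{-h(R)+t}$ has probability at most $2kd/t^2=1/4$.

The entries of $Y$ are at mutual distance at most $1$. Thus, with probability at least $1/2$, both $Y\in P_{2k}(D')$ and $R(Y)\le e^{-h(R)+t}$. It follows that

$$u_{2k}(D')\ge h(R)-t-\log2,\qquad u_k(D')\le k\,(h(p)+t).$$

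By the definition of $s^*$,

$$h(R)-k\,h(p)\le ks^*+(k+1)t+\log2\le k(s^*+2t).$$

Now average over the conditioning. We have $\mathbb E\,h(p)=g_m$ and

$$\mathbb E\,h(R)=g_m+\dots+g_{m+2k-1}\ge2k\,g_{m+2k}.$$

Hence $2g_{m+2k}-g_m\le s^*+2t$. ∎

### 4.2 Every norm has a large gap

If the gap were small, Lemmas 1 and 3 would hold $g_m$ almost constant near $s^*$. Lemma 2 rules this out.

**Theorem 1 (Over-parameterization $\Rightarrow$ volume gap).** Let $b\ge1$, $k\ge2b$ and $d\ge C_1k^3\log^2k$. For every norm on $\mathbb R^d$, there are a convex body $D\subset B$ and an integer $j$ with $k\le j\le C_1k\log k$ such that

$$\Gamma_{j,b}(D)\ge c_1\frac{bd}{(k\log k)^2}.$$

*Proof.* Put

$$\ell=\lceil2\log_2k\rceil+10,\qquad m=1+2k\ell,\qquad J=3m+k.$$

Then $m=O(k\log k)$, $J\le4m$ and $2^\ell\ge1024k^2\ge28m$. For $C_1$ large enough, we also have $J\le C_1k\log k$ and $2t+1\le d/(28m)$.

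Choose $D$ with $(u_{2k}(D)-u_k(D))/k\ge s^*-1$, and let $L=\max_{k\le j\le J}\Gamma_{j,b}(D)$. Take $x$ uniform in $P_J(D)$.

*Step 1. A lower bound on $g_{3m}$.* The numbers $a_i=h(x_{i+1}\mid x_1,\dots,x_i)$ are non-increasing, and

$$\sum_{i=J-k}^{J-1}a_i=u_J(D)-h(x_1,\dots,x_{J-k})\ge u_J(D)-u_{J-k}(D).$$

Conditioning additionally on $x_1$ shows that $g_i\ge a_i$. Since $J-k=3m$, Lemma 1 gives

$$g_{3m}\ge a_{3m}\ge s^*-1-JL/b.$$

*Step 2. An upper bound on $g_m$.* Since $z_2\in B$, (4) gives $g_1-s^*\le d$. Applying Lemma 3 successively $\ell$ times yields

$$g_m\le s^*+2^{-\ell}d+2t.$$

*Step 3. Comparison.* By Lemma 2,

$$\frac d{7m}\le g_m-g_{3m}\le2^{-\ell}d+2t+1+\frac{JL}b\le\frac d{14m}+\frac{4mL}b.$$

Therefore $L\ge bd/(56m^2)$. ∎

## 5 A volume gap guarantees existence of solutions

We now turn the gap into an exact solution. First we need a random initialization whose convex combinations all remain spread out.

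**Lemma 4 (Random initialization).** Let $Q_1,\dots,Q_n\subset\mathbb R^N$ be convex bodies of the same volume $V$. There are jointly distributed random points $a_i\in Q_i$ such that, for every fixed probability vector $w$ and every Borel set $A$,

$$\mathbb P\Big(\sum_iw_ia_i\in A\Big)\le\frac{\operatorname{vol}A}V.$$

The proof is Knothe's argument and is given in Appendix A.

**Theorem 2 (Volume gap $\Rightarrow$ existence of a solution).** Let $b\ge1$, $j\ge k\ge8(b-1)+2$ and $\delta\ge0$. Suppose that some convex body $D\subset B$ satisfies

$$\Gamma_{j,b}(D)>\binom k2\log(24bdj)+\delta dj+1. \tag{5}$$

Then, for every $y\in[1,1+\delta]^E$, there are a set $S\subset[k]$ with $|S|\ge k-8(b-1)$ and points $(x_u)_{u\in S}$ in $X$ such that $\|x_u-x_v\|=y_{uv}$ for all distinct $u,v\in S$.

*Proof.*

*Step 1. One parameter per equation.* Let

$$\Omega=\Big\{\tau\in\mathbb R_{\ge0}^E:\ \sum_e\tau_e=1,\quad 4(b-1)\sum_{e\ni v}\tau_e\le1\ \text{ for all }v\in[k]\Big\}.$$

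This polytope contains the uniform probability vector. Write $\tau^M=\prod_{e\in M}\tau_e$. Let $Z_i(\tau)$ be the sum of $\tau^M$ over all matchings in $[k]$ with $i$ pairs, with $Z_0=1$.

For $\tau\in\Omega$, the pairs that meet a given matching of size at most $b-1$ have total weight at most $1/2$. Therefore $iZ_i\ge Z_{i-1}/2$ for $1\le i\le b$, and in particular $Z_b>0$.

For each matching $M$ of size $b$ in $[k]$, put $w_M(\tau)=\tau^M/Z_b(\tau)$. These weights sum to one. For each $e\in E$,

$$\sum_M|\partial_ew_M|\le\frac{2\,\partial_eZ_b}{Z_b}\le\frac{2Z_{b-1}}{Z_b}\le4b.$$

As $\Omega$ is convex, it follows that

$$\|w(\tau)-w(\tau')\|_1\le4b\,\|\tau-\tau'\|_1. \tag{6}$$

Apply Lemma 4 to the bodies $P_j^M(D)$ to obtain random points $a_M$, and define

$$x(\tau)=\sum_Mw_M(\tau)\,a_M\in D^j.$$

If $\tau_{uv}=0$, no matching containing $uv$ has positive weight. Convexity of the norm thus gives

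$$\|x_u(\tau)-x_v(\tau)\|\le1\quad\text{whenever } uv\notin E\ \text{ or }\ \tau_{uv}=0. \tag{7}$$

*Step 2. The whole family avoids configurations of small diameter.* Put $r=1+\delta+1/(dj)$, and let $A$ be the set of configurations in $D^j$ with diameter at most $r$. Contracting all $j$ points by the factor $1/r$ toward a fixed point of $D$ maps $A$ into $P_j(D)$. Hence

$$\operatorname{vol}A\le r^{dj}\operatorname{vol}P_j(D)\le e^{\delta dj+1}\operatorname{vol}P_j(D).$$

By Lemma 4, for each fixed $\tau$,

$$\mathbb P\big(x(\tau)\in A\big)\le\exp\big(\delta dj+1-\Gamma_{j,b}(D)\big).$$

The set $\Omega$ lies in the unit ball of $\ell_1^E$. It therefore contains a $1/(8bdj)$-net with at most $(24bdj)^{|E|}$ points. By (5) and the union bound, we can fix the $a_M$ so that $x(\tau')\notin A$ at every point $\tau'$ of the net.

For any $\tau\in\Omega$, choose a nearest net point $\tau'$. By (6) and $D\subset B$, each point of $x(\tau)$ is within $1/(2dj)$ of the corresponding point of $x(\tau')$. Thus $x(\tau)$ has diameter greater than $1+\delta$.

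For $uv\in E$, put $f_{uv}(\tau)=\|x_u(\tau)-x_v(\tau)\|/y_{uv}$. Together with (7), the diameter bound shows that, throughout $\Omega$,

$$\max_{e\in E}f_e(\tau)>1,\qquad\text{and}\qquad f_e(\tau)>1\ \Rightarrow\ \tau_e>0. \tag{8}$$

*Step 3. A stationary point is a solution.* Let $\Pi$ be the Euclidean projection onto $\Omega$. By Brouwer's theorem, the continuous map $\tau\mapsto\Pi(\tau-f(\tau))$ has a fixed point $\tau^*$. Write $f^*=f(\tau^*)$. The characterization of projections says that $\tau^*$ minimizes $\langle f^*,\tau\rangle$ over $\Omega$.

Call $v$ *saturated* if $4(b-1)\sum_{e\ni v}\tau_e^*=1$. The left sides sum to $8(b-1)$, so at most $8(b-1)$ vertices are saturated. Let $S$ be the set of the remaining vertices.

Linear programming duality gives $\theta\in\mathbb R$ and numbers $\zeta_v\ge0$, vanishing on $S$, such that

$$f^*_{uv}+\zeta_u+\zeta_v\ge\theta,\qquad\text{with equality if }\tau^*_{uv}>0.$$

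By (8), some pair $e$ has $f_e^*>1$ and $\tau_e^*>0$. Equality for this pair gives $\theta>1$.

Now take distinct $u,v\in S$. Then $f^*_{uv}\ge\theta>1$, so $\tau^*_{uv}>0$ by (8), and therefore $f^*_{uv}=\theta$. The points $x_u(\tau^*)/\theta$, $u\in S$, have the required distances. ∎

### 5.1 Equilateral and nearly equilateral sets

Combining the two theorems gives the main result.

**Theorem 3 (Solvability in every norm).** There are absolute constants $c,C>0$ with the following property. Let $b\ge1$ and $k\ge8(b-1)+2$, and suppose that

$$\dim X\ge\frac{Ck^4\log^3k}b,\qquad 1\le y_e\le1+\frac{cb}{(k\log k)^3}\quad(e\in E).$$

Then the distances $y$ are realized exactly in $X$ on some subset of $[k]$ of size at least $k-8(b-1)$. In particular:

(a) If $\dim X\ge Ck^4\log^3k$, every $k$-point metric with distances in $[1,\,1+c(k\log k)^{-3}]$ embeds isometrically in $X$.

(b) Every normed space of dimension $d\ge2$ contains at least $c\,d^{1/3}/\log d$ equidistant points.

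*Proof.* Pass to a subspace of dimension $d=\lceil Ck^4\log^3k/b\rceil$. Since $2b\le k$, Theorem 1 applies when $C$ is large. It gives $j\le C_1k\log k$ and a gap of at least

$$\Gamma_0=\frac{c_1bd}{(k\log k)^2}\ge c_1C\,k^2\log k.$$

For $\delta=cb/(k\log k)^3$ and $c\le c_1/(2C_1)$, we have $\delta dj\le\Gamma_0/2$. Also,

$$\binom k2\log(24bdj)+1=O\big(k^2(\log k+\log C)\big),$$

with an absolute implied constant. This is less than $\Gamma_0/2$ when $C$ is large. Thus (5) holds, and Theorem 2 applies.

Part (a) is the case $b=1$. For (b), take $y\equiv1$, $k\ge4$ and $b=\lfloor k/16\rfloor+1$. We obtain at least $k/2$ equidistant points whenever $\dim X\ge16Ck^3\log^3k$. This proves (b) in large dimensions. Decreasing $c$ covers the remaining dimensions, since $e(X)\ge2$. ∎

**Remark 2.** Apply (b) to the norm with unit ball $Q-Q$. It follows that every convex body $Q\subset\mathbb R^d$, symmetric or not, has at least $c\,d^{1/3}/\log d$ pairwise touching translates.

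## 6 Widely separated scales: ultrametrics

The example in Section 3 shows that the equations between two tight clusters can be dependent. Ultrametrics contain such clusters at arbitrary scales. Here we use the surplus of parameters differently: we fix one average distance per scale and solve the other equations by symmetry. This section does not use the volume gap.

**Fact 3 (Borsuk–Ulam theorem for $p$-groups [19]; see [15] for this form).** Let $G$ be a finite $p$-group, and let $V$ be a finite-dimensional real representation with no non-zero fixed vector. There is a number $N(G,V)$ such that every continuous equivariant map from an $N(G,V)$-connected free $G$-space to $V$ has a zero.

**Theorem 4 (The dimension depends only on the number of points).** For every $k$ there is $d(k)$ such that every $k$-point ultrametric embeds isometrically in every normed space of dimension at least $d(k)$.

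*Proof.* Assume $k\ge2$, and put $q=k-1$. Say that distinct $a,a'\in\{0,1\}^q$ have *level* $i$ if $i$ is the largest coordinate in which they differ.

*Step 1. Reduction to a binary tree.* Starting from singletons, merge two nearest clusters at a time. Let $r_1\le\dots\le r_q$ be the merging distances. At merge $i$, give the points of one of the two merged clusters coordinate $a_i=1$, and give all other points $a_i=0$. Two points of the ultrametric whose labels have level $i$ are then at distance $r_i$. It suffices to embed all of $\{0,1\}^q$ so that every level-$i$ pair has distance $r_i$.

*Step 2. An equivariant family.* Choose $\varepsilon>0$ with $(1+\varepsilon)^2(1-2^{-q})<1$. For any $d_0$, Dvoretzky's theorem gives a $d_0$-dimensional subspace with a Euclidean norm satisfying

$$|x|\le\|x\|\le(1+\varepsilon)|x|,$$

provided that $\dim X$ is large in terms of $d_0$ and $\varepsilon$.

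Let $W$ be the manifold of orthonormal families $(w_{i,\beta})$ in this subspace, indexed by $i\in[q]$ and $\beta\in\{0,1\}^{q-i}$. The indices are the $2^q-1$ internal nodes of the binary tree. Thus $W$ is a Stiefel manifold and is $(d_0-2^q)$-connected. For $s_1,\dots,s_q\ge0$, put

$$x_a=\sum_{i=1}^q(-1)^{a_i}s_i\,w_{i,(a_{i+1},\dots,a_q)}.$$

The automorphism group $G$ of the tree is a 2-group. It acts freely on $W$ by permuting the vectors and changing a sign wherever it exchanges two children. This action permutes the points $x_a$ in the same way as it permutes the leaves.

*Step 3. The average at each scale.* Put $A_i=s_1^2+\dots+s_i^2$, with $A_0=0$. For a level-$i$ pair, $x_a-x_{a'}$ does not depend on $s_{i+1},\dots,s_q$, and

$$|x_a-x_{a'}|^2=4s_i^2+2A_{i-1}.$$

We choose $s_i=s_i(w)$ inductively so that the mean of $\|x_a-x_{a'}\|^2$ over level-$i$ pairs is $r_i^2$, and so that $2A_i\le(1-2^{-i})r_i^2$.

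The mean is convex in $s_i$ and tends to infinity. At $s_i=0$, it is at most $2(1+\varepsilon)^2A_{i-1}<r_i^2$. It therefore crosses $r_i^2$ at a unique positive value $s_i(w)$, which is continuous and $G$-invariant in $w$. At this value $4s_i^2+2A_{i-1}\le r_i^2$, so

$$4A_i\le r_i^2+2A_{i-1}\le(2-2^{1-i})r_i^2.$$

This completes the induction.

*Step 4. The remaining equations.* Let $V$ be the space of real functions on pairs of leaves that have mean zero on each level. The group $G$ is transitive on the pairs of each level, so $V$ has no non-zero fixed vector. The residuals $\|x_a-x_{a'}\|^2-r_{\mathrm{level}(a,a')}^2$ define a continuous equivariant map $W\to V$. By Fact 3, this map has a zero when $d_0\ge2^q+N(G,V)$. Both $d_0$ and $\varepsilon$ depend only on $k$. ∎

## 7 Concluding comments

**What the tangent kernel argument needs.** In [2], conditioning on a region prevents an iteration from stopping away from a solution. Property (8) plays this role for the projected iteration in Theorem 2. It needs only convexity of the individual equations and a volume estimate. Unlike the PL$^*$ condition, it gives no rate of convergence, and we do not claim an efficient algorithm.

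**Discarding points.** Solving every equation requires a gap for a single pair, which leads to the exponent $1/4$ in Theorem 3(a). Allowing half of the points to be discarded lets us use the gap of a large matching, which leads to $1/3$.

**The distance to Petty's conjecture.** Up to logarithms, our proof compares a gap of $d/k$ with the cost $k^2$ of controlling the whole family. A larger exponent would require improving one side of this comparison. Whether $e(X)\ge cd$ holds for all norms remains open, as does whether $d(k)$ in Theorem 4 can be taken polynomial.

## Appendix A. Proof of Lemma 4

For each $i$, define the Knothe map $T^i:(0,1)^N\to\operatorname{int}Q_i$ one coordinate at a time. Condition a uniform point of $Q_i$ on its first $l-1$ coordinates being $T^i_1(\xi),\dots,T^i_{l-1}(\xi)$. Let $T^i_l(\xi)$ be the $\xi_l$-quantile of its $l$-th coordinate.

The conditional density is positive and continuous on the interior of its supporting interval. Hence $T^i_l$ depends only on $\xi_1,\dots,\xi_l$, and it is strictly increasing and continuously differentiable in $\xi_l$. Its derivative in $\xi_l$ is the reciprocal of the conditional density. The conditional densities multiply to $1/V$, so

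$$\prod_{l=1}^N\partial_lT^i_l=V.$$

Take one uniform $\xi\in(0,1)^N$, and put $a_i=T^i(\xi)$ for every $i$. For a probability vector $w$, the map $T=\sum_iw_iT^i$ has the same triangular structure and monotonicity. The weighted arithmetic–geometric mean inequality gives

$$\prod_l\partial_lT_l\ \ge\ \prod_i\Big(\prod_l\partial_lT^i_l\Big)^{w_i}=V.$$

Changing variables one coordinate at a time, from the last to the first, we obtain

$$V\,\mathbb P\big(T(\xi)\in A\big)\le\int_{(0,1)^N}\mathbf 1_A(T(\xi))\prod_l\partial_lT_l(\xi)\,d\xi\le\operatorname{vol}A.\qquad∎$$
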